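\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\widehat{\mathrm{E}}}
\newcommand{\h}{\widehat}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\epsilon}
\newcommand{\iprod}[2]{\langle #1, #2\rangle}
\newcommand{\frob}[2]{\langle #1, #2\rangle_F}

\title{A Short Proof of the Concentration Bound for Centered Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the concentration
bound of Cortes, Mohri and Rostamizadeh for centered kernel alignment.
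The proof estimates the square root of the alignment. The three terms
of the alignment then become norms of covariances, and the triangle
inequality reduces the problem to averages of independent vectors.
There is no bias to compute and no perturbation bound to check, and
the only tail inequality taken for granted is Markov's. The resulting
bound implies the original one with its constants. It also covers
kernels with unequal bounds, for which the original argument has a
gap. For kernels with equal bounds, it replaces the kernel-dependent
factor by its square root, which is the best possible order.
\end{abstract}

\section{Introduction}

A common way to choose a kernel, or to compare two representations of
the same data, is to compute a similarity score between two kernel
matrices. The score depends on a random sample, and it is informative
only if it is close to the corresponding score of the kernel
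functions. The objective of this work is to establish that closeness
as simply as possible for \emph{centered alignment}, the variant of
the alignment of \citet{cristianini} studied by \citet{cmr}.

Let $K$ and $K'$ be kernels with $K(x,x) \le R^2$ and
$K'(x,x) \le R'^2$. Let $\rho$ be their centered alignment and
$\h\rho$ its estimate from $m$ independent points. Theorem~12 of
\citet{cmr} states that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:cmr}
|\rho - \h\rho| \le
18\beta \Bigg[\frac{3}{m} + 8\sqrt{\frac{\log\frac{6}{\delta}}{2m}}\Bigg],
\qquad
\beta = \max\bigg(\frac{R^2R'^2}{\E[K_c^2]},\,
                  \frac{R^2R'^2}{\E[{K'_c}^2]}\bigg).
\end{equation}
Their proof treats the Frobenius product of the centered kernel
matrices as a scalar statistic, which involves sums over up to four
sample indices. One lemma bounds the change of each sum when a point
is replaced, so that McDiarmid's inequality can be applied. A second
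lemma bounds the bias by sorting the coincidences among the indices
into nine kinds of terms. A perturbation argument for the ratio ends
the proof. Related bounds for the Hilbert--Schmidt independence
criterion (HSIC) \citep{gretton} and for its normalized form
\citep{naylor} use U-statistics, and they too need a separate analysis
of the bias.

Another line of work regards these quantities as norms. The numerator
of the alignment is the squared norm of a cross-covariance operator
\citep{gretton}, so the alignment is a ratio of such norms
\citep{kornblith,insulla}. \citet[Lemma~3]{cmr} use the same identity,
but only to show that $\rho \ge 0$. The concentration of empirical
covariances in norm is also well known
(\citealp{zwald}; \citealp[Proposition~13]{bach}). The closest
precedent for the estimate used here is due to \citet{kalinke}, who
bound the error of a Nystr\"om estimator of the square root of HSIC by
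splitting it into errors of mean embeddings; \citet{kim} also work
with this square root. Accordingly, no novelty is claimed for
Lemma~\ref{lem:norm}, Proposition~\ref{prop:root} or
Lemma~\ref{lem:mean} taken separately. Each is proved below in a few
lines.

This paper shows that keeping the square root until the last line
gives a very short proof of \eqref{eq:cmr}. The sample is compared
directly with the distribution, so the expectation of the Frobenius
product is never needed, and neither is any sum over several sample
indices. After a rescaling, the ratio costs one more use of the
triangle inequality. We have not found this derivation, or the sharper
bound that it yields, in the literature.

Section~\ref{sec:definitions} recalls the definitions and writes the
terms of the alignment as norms. Section~\ref{sec:concentration}
proves the bound, using one lemma whose proof is in
Appendix~\ref{sec:appendix}. Section~\ref{sec:comparison}, which is not
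needed for the proof, compares the result with \eqref{eq:cmr} and
shows that its dependence on the kernels has the right order.

\section{Alignment definitions}
\label{sec:definitions}

The setting is that of \citet{cmr}. The points $x_1,\ldots,x_m$ are
drawn independently from a distribution $D$ on $\cX$. We write $\E$
for expectations and $\hE[V] = \frac1m\sum_{i=1}^m V(x_i)$ for sample
averages. The kernels $K$ and $K'$ are measurable, positive definite
and symmetric, with $K(x,x) \le R^2$ and $K'(x,x) \le R'^2$ for all
$x$. They thus have feature mappings $\Phi$ and $\Phi'$ into real
Hilbert spaces, with $\|\Phi\| \le R$ and $\|\Phi'\| \le R'$.%
\footnote{Every vector-valued mapping $V$ in this paper is bounded and
has a measurable kernel $\iprod{V(x)}{V(x')}$. Its mean is the vector
defined by $\iprod{\E[V]}{w} = \E[\iprod{V}{w}]$ for all $w$. The
random norms and inner products below can be written in terms of
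kernel values and their integrals, so they are measurable without any
separability assumption.}
Throughout, $0 < \delta < 1$, since \eqref{eq:cmr} asserts nothing for
$\delta \ge 1$.

\subsection{Centered kernel functions and matrices}

Centering subtracts the mean feature vector. Using the mean under $D$
gives the centered kernel function, and using the sample mean gives
the centered kernel matrix:
\begin{align*}
K_c(x,x') &= \iprod{\Phi(x) - \E[\Phi]}{\Phi(x') - \E[\Phi]},\\
[\K_c]_{ij} &= \iprod{\Phi(x_i) - \hE[\Phi]}{\Phi(x_j) - \hE[\Phi]}.
\end{align*}
In expressions such as $\E[K_cK'_c]$, the two arguments are drawn
independently from $D$. The Cauchy--Schwarz inequality
$K_c(x,x')^2 \le K_c(x,x)K_c(x',x')$ gives
\begin{equation}
\label{eq:radius}
\sqrt{\E[K_c^2]} \le \E[K_c(x,x)]
= \E[\|\Phi\|^2] - \|\E[\Phi]\|^2 \le R^2,
\end{equation}
and likewise for $K'$.

\subsection{Centered kernel alignment}

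Let $\frob{\cdot}{\cdot}$ and $\|\cdot\|_F$ be the Frobenius product
and norm.

\begin{definition}[Centered alignment]
Whenever their denominators are non-zero, the alignments of the kernel
functions and of the kernel matrices are
\[
\rho = \frac{\E[K_cK'_c]}{\sqrt{\E[K_c^2]\,\E[{K'_c}^2]}}
\qquad\text{and}\qquad
\h\rho = \frac{\frob{\K_c}{\K'_c}}{\|\K_c\|_F\,\|\K'_c\|_F}.
\]
\end{definition}

We write $v \otimes v'$ for the outer product of two feature vectors.
Outer products lie in a Hilbert space in which
$\iprod{v\otimes v'}{w\otimes w'} = \iprod{v}{w}\iprod{v'}{w'}$, so
that $\|v \otimes v'\| = \|v\|\,\|v'\|$. The covariance of the two
feature mappings and its sample version are
\[
C = \E[\Phi\otimes\Phi'] - \E[\Phi]\otimes\E[\Phi'],
\qquad
\h C = \hE[\Phi\otimes\Phi'] - \hE[\Phi]\otimes\hE[\Phi'].
\]

\begin{lemma}
\label{lem:norm}
$\E[K_cK'_c] = \|C\|^2$ and
$\frac{1}{m^2}\frob{\K_c}{\K'_c} = \|\h C\|^2$.
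\end{lemma}

\begin{proof}
The mapping $W = (\Phi - \E[\Phi]) \otimes (\Phi' - \E[\Phi'])$ has
mean $C$, and $K_c(x,x')K'_c(x,x') = \iprod{W(x)}{W(x')}$. Averaging
over $x$ and $x'$ gives the first identity. The second is the first
with the empirical distribution in place of $D$.
\end{proof}

By this lemma and the Cauchy--Schwarz inequality, $\rho$ and $\h\rho$
lie in $[0,1]$.

\section{Theoretical results}

\subsection{Concentration bound for centered alignment}
\label{sec:concentration}

We first bound the error in the square root of the numerator. Taking
the two kernels equal will then cover the two factors of the
denominator.

\begin{proposition}
\label{prop:root}
With probability at least $1-\delta$,
\[
\bigg|\frac{\sqrt{\frob{\K_c}{\K'_c}}}{m} - \sqrt{\E[K_cK'_c]}\bigg|
\le 12RR'\sqrt{\frac{\log\frac{6}{\delta}}{m}}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:norm}, the left-hand side equals
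$\big|\|\h C\| - \|C\|\big|$, which is at most $\|\h C - C\|$. Writing
$\Delta[V] = \hE[V] - \E[V]$, we have
\begin{equation}
\label{eq:split}
\h C - C = \Delta[\Phi\otimes\Phi']
- \Delta[\Phi]\otimes\hE[\Phi'] - \E[\Phi]\otimes\Delta[\Phi'].
\end{equation}
The mappings $\Phi\otimes\Phi'$, $\Phi$ and $\Phi'$ are bounded by
$RR'$, $R$ and $R'$. Apply Lemma~\ref{lem:mean} to each of them with
failure probability $\delta/3$. Since $\|\hE[\Phi']\| \le R'$ and
$\|\E[\Phi]\| \le R$, with probability at least $1-\delta$ all three
terms of \eqref{eq:split} have norm at most
$4RR'\sqrt{\log(6/\delta)/m}$.
\end{proof}

\begin{theorem}
\label{th:main}
Assume that $\rho$ and $\h\rho$ are defined, and let
\[
\kappa = \max\bigg(\frac{R^2}{\sqrt{\E[K_c^2]}},\,
                   \frac{R'^2}{\sqrt{\E[{K'_c}^2]}}\bigg).
\]
Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
|\rho - \h\rho|
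\le 48\kappa\sqrt{\frac{\log\frac{18}{\delta}}{m}}
\le 96\beta\sqrt{\frac{\log\frac{6}{\delta}}{2m}}.
\end{equation}
In particular, since $96 \le 18\cdot 8$, the bound \eqref{eq:cmr}
holds, even without the term $3/m$.
\end{theorem}

\begin{proof}
Multiplying $K$ and $R^2$ by a positive constant does not change
$\rho$, $\h\rho$ or $\kappa$, and the same is true for $K'$ and
$R'^2$. For the first inequality we may therefore assume that
$\E[K_c^2] = \E[{K'_c}^2] = 1$. Then $R^2$, $R'^2$ and $RR'$ are all at
most $\kappa$. Let $u = \|\K_c\|_F/m$, $u' = \|\K'_c\|_F/m$ and
$\e = 12\kappa\sqrt{\log(18/\delta)/m}$. Apply
Proposition~\ref{prop:root} with failure probability $\delta/3$ to the
pairs $(K,K)$, $(K',K')$ and $(K,K')$. With probability at least
$1-\delta$,
\begin{equation}
\label{eq:event}
|u - 1| \le \e, \qquad |u' - 1| \le \e, \qquad
\big|\sqrt{uu'}\sqrt{\h\rho} - \sqrt{\rho}\big| \le \e.
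\end{equation}
The geometric mean $\sqrt{uu'}$ lies between $u$ and $u'$, so it is
also within $\e$ of $1$. Hence
\[
\big|\sqrt{\h\rho} - \sqrt{\rho}\big|
\le \big|1 - \sqrt{uu'}\big|\sqrt{\h\rho}
  + \big|\sqrt{uu'}\sqrt{\h\rho} - \sqrt{\rho}\big|
\le 2\e.
\]
Multiplying by $\sqrt{\h\rho} + \sqrt{\rho} \le 2$ gives
$|\rho - \h\rho| \le 4\e$, which is the first inequality.

For the second, return to the original scaling. By \eqref{eq:radius},
both ratios in the definition of $\kappa$ are at least $1$. Thus
$\kappa$ is at most their product
$R^2R'^2/\sqrt{\E[K_c^2]\E[{K'_c}^2]}$, which is at most $\beta$.
Finally, $\log(18/\delta) \le 2\log(6/\delta)$.
\end{proof}

The assumption that $\h\rho$ is defined causes no difficulty. The bound
has content only when $4\e < 1$, and then \eqref{eq:event} itself
forces $u, u' > 0$.

\subsection{Relationship with the original bound}
\label{sec:comparison}

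When $R = R'$, we have $\kappa = \sqrt{\beta}$. The sample size that
guarantees a given accuracy is then proportional to $\beta$ by
Theorem~\ref{th:main}, against $\beta^2$ by \eqref{eq:cmr}.

When $R \ne R'$, the theorem also fills a gap. The proof of \citet{cmr}
bounds the errors in $\E[K_cK'_c]$, $\E[K_c^2]$ and $\E[{K'_c}^2]$ by a
single multiple of $R^2R'^2$, whereas their Proposition~11 gives
multiples of $R^4$ and $R'^4$ for the last two. Rescaling to $R = R'$
justifies that step, but yields \eqref{eq:cmr} with $\kappa^2$ in place
of $\beta$, which can be much weaker. For example, if $K'$ is the
target kernel $yy'$ of balanced labels $y = \pm1$, with $R' = 1$, and
if $\E[K_c^2] = 1$, then $\beta = \kappa$. Theorem~\ref{th:main} shows
that \eqref{eq:cmr} is nevertheless true as stated.

The factor $\kappa$ in \eqref{eq:main} cannot be replaced by a function
of smaller order, as the following example shows.

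\begin{proposition}
For every $m \ge 30$, there are $D$, $K$ and $K'$ with
$\kappa = m/\sqrt{m-1}$ such that
$\Pr[|\rho - \h\rho| > 1/4] > 1/8$ for samples of size $m$.
\end{proposition}

\begin{proof}
Let $D$ be uniform on $\{1,\ldots,m\}^2$. Let $K(x,x')$ be $1$ if the
first coordinates of $x$ and $x'$ agree and $0$ otherwise, and define
$K'$ in the same way from the second coordinates. Then $R = R' = 1$,
$K_c = K - 1/m$ and $\E[K_c^2] = \E[{K'_c}^2] = (m-1)/m^2$, which gives
the value of $\kappa$. The two coordinates are independent, so
$\rho = 0$ and the kernel matrices $\K$ and $\K'$ are independent and
identically distributed.

We have $\K_c = \U\K\U$, where $\U = \I - \one\one^\top/m$ is an
orthogonal projection of rank $m-1$. Hence $\E[\K_c] = (1 - 1/m)\U$
and $\E[\|\K_c\|_F^2] \le \E[\|\K\|_F^2] = 2m-1$. Set $\h\rho = 0$ where
it is undefined. Independence and the Cauchy--Schwarz inequality give
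\[
m(1 - 1/m)^3 = \E[\frob{\K_c}{\K'_c}]
= \E\big[\h\rho\,\|\K_c\|_F\|\K'_c\|_F\big]
\le 2m\sqrt{\E[\h\rho^{\,2}]}.
\]
Thus $\E[\h\rho^{\,2}] \ge (1 - 6/m)/4 \ge 1/5$. Since
$\h\rho \in [0,1]$, it follows that
$\Pr[\h\rho > 1/4] \ge 1/5 - 1/16 > 1/8$.
\end{proof}

\section{Conclusion}

The concentration of centered alignment follows from the concentration
of sample means and the triangle inequality, once square roots are
taken. Centering, which is responsible for most of the calculations in
the original proof, contributes only the last two terms of
\eqref{eq:split}. The same argument proves the bound for all $R$ and
$R'$ and improves its factor $\beta$ to $\kappa$.

\appendix
\section{Lemma supporting the proof of Proposition~\ref{prop:root}}
\label{sec:appendix}

The lemma is a form of Hoeffding's inequality for vectors, known with
better constants \citep{pinelis}. A direct proof is given so that the
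argument rests on no outside concentration result. The device of
letting the weight in the exponent vary along the induction is
familiar from the analysis of stochastic gradient methods
\citep[see][]{liu}.

\begin{lemma}
\label{lem:mean}
Let $V$ map $\cX$ into a Hilbert space, with $\|V\| \le r$ for some
$r > 0$. With probability at least $1-\delta$,
\[
\|\hE[V] - \E[V]\| \le 4r\sqrt{\frac{\log\frac{2}{\delta}}{m}}.
\]
\end{lemma}

\begin{proof}
The vectors $\xi_i = (V(x_i) - \E[V])/(2r)$ are independent, with mean
zero and norm at most $1$. Their partial sums
$s_n = \xi_1 + \cdots + \xi_n$, with $s_0 = 0$, satisfy
\[
\|s_n\|^2 \le \|s_{n-1}\|^2 + 2\iprod{s_{n-1}}{\xi_n} + 1.
\]
If a real random variable $X$ has mean zero and $|X| \le c$, then
$\E[e^X] \le \cosh c \le e^{c^2/2}$, because the exponential lies below
its chord on $[-c,c]$ \citep{hoeffding}. For $\lambda > 0$, apply this
to $X = 2\lambda\iprod{s_{n-1}}{\xi_n}$ and $c = 2\lambda\|s_{n-1}\|$
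with $x_1,\ldots,x_{n-1}$ fixed, and then average over those points:
\[
\E\big[e^{\lambda\|s_n\|^2}\big]
\le e^{\lambda}\,\E\big[e^{(\lambda + 2\lambda^2)\|s_{n-1}\|^2}\big].
\]
The weights $\lambda_n = \frac{1}{2(m+n)}$ satisfy
$\lambda_n + 2\lambda_n^2 \le \lambda_n + 2\lambda_n\lambda_{n-1}
= \lambda_{n-1}$. Taking $\lambda = \lambda_n$ for $n = m,\ldots,1$ in
turn therefore gives
\[
\E\big[e^{\|s_m\|^2/(4m)}\big]
\le e^{\lambda_1 + \cdots + \lambda_m} \le e^{1/2} < 2.
\]
By Markov's inequality, $\|s_m\|^2 \le 4m\log(2/\delta)$ with
probability at least $1-\delta$. This is the claim, since
$\hE[V] - \E[V] = 2r s_m/m$.
\end{proof}

\end{document}
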